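# Nearly Parametric Estimation of a Mixed Lognormal Risk Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $T$ policies reports one Poisson claim count, whose mean is drawn from an unknown risk distribution $F$. Over the usual smoothness classes, $F$ can be recovered only at logarithmic rates. We show that the rate becomes $T^{-1/2+o(1)}$ when $F$ is a mixture of lognormal distributions with a common $\sigma>0$, and we find the leading term of the $o(1)$. If the mixture is unrestricted, the minimax error for $F$ and its density, at a point or uniformly away from zero, is
$$T^{-1/2}\exp\Big\{(1+o(1))\sqrt{2/(\pi\sigma)}\,(\log T)^{3/4}(\log\log T)^{1/2}\Big\}.$$
If $\sigma$ and the medians of the components range over fixed compact intervals of $(0,\infty)$, the minimax error in total variation and in uniform distance is $T^{-1/2}\,3^{(1+o(1))\log T/\log\log T}$. Finite lognormal mixtures attain these rates without knowledge of $\sigma$. We also find the minimax exponent for unrestricted scale mixtures of a general kernel, under regularity conditions on its Mellin transform. For gamma and inverse-Gaussian kernels that exponent is zero.

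**Keywords:** Risk distribution, Poisson-lognormal mixtures, minimax rates, Mellin transform, extrapolation.

**Abbreviated Title:** Lognormal Risk Distributions

## 1. Introduction

A policy with mean frequency $\lambda$ produces $n$ claims in a year with probability $p(n|\lambda)=e^{-\lambda}\lambda^n/n!$. When $\lambda$ varies over a portfolio according to a risk distribution $F$ on $(0,\infty)$, the claim count has probabilities

$$p_F(n)=\int p(n|\lambda)\,dF(\lambda). \tag{1.1}$$

We observe $T$ independent counts from (1.1), with empirical probabilities $\hat p(n)$, and we wish to estimate $F$ and its density $f$. We write $L=\log T$.

Carriere (1993) estimated $F$ by a finite lognormal mixture

$$\tilde F(\lambda)=\sum_{j=1}^{\rho}\pi_j\,\Phi\big(\sigma^{-1}\log(\lambda/\beta_j)\big), \tag{1.2}$$

fitted with the moment matrices of Lindsay (1989). He proved uniform consistency when $F$ is continuous and determined by its moments. He gave no rate, and he did not assume that $F$ is itself a mixture. We will show that this assumption removes almost all of the ill-posedness of the problem, and that the choice of the lognormal kernel matters.

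For a positive random variable $V$, let $\mathcal F_V$ be the class of laws of $\beta V$, where $\beta>0$ is independent of $V$ and has an arbitrary distribution. When $\log V$ is $N(0,\sigma^2)$ we write $\mathcal F_\sigma$. Thus $F\in\mathcal F_\sigma$ means that $\log\lambda$ has an independent normal component. These classes grow as $\sigma$ decreases, and their union is weakly dense in the set of all risk distributions. For fixed $0<\sigma_0\le\sigma_1$ and $0<\beta_-<\beta_+$, let $\mathcal B$ consist of the lognormal mixtures with a common $\sigma\in[\sigma_0,\sigma_1]$ and with $\beta_-\le\beta\le\beta_+$. The number of components may be infinite.

We prove three results, stated precisely in Theorems 10 and 11. First, over $\mathcal F_\sigma$ the minimax error for $F$ and $f$ away from zero is

$$T^{-1/2}\exp\Big\{(1+o(1))\sqrt{\frac{2}{\pi\sigma}}\;L^{3/4}(\log L)^{1/2}\Big\}. \tag{1.3}$$

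No moment or tail condition is needed. Second, over $\mathcal B$ the minimax error for the whole distribution, in total variation, is

$$T^{-1/2}\,3^{(1+o(1))L/\log L}. \tag{1.4}$$

Third, let $\kappa(t)=EV^{it}$ and $c=\lim_{t\to\infty}\{-\log|\kappa(t)|\}/(t\log t)$. Under regularity conditions on $\kappa$, the minimax error at a point over $\mathcal F_V$ is $T^{-\gamma+o(1)}$, where

$$\gamma=\frac1\pi\arcsin e^{-\pi/(2c)},\qquad 0\le c\le\infty. \tag{1.5}$$

The lognormal kernel has $c=\infty$ and $\gamma=1/2$. The gamma and inverse-Gaussian kernels have $c=0$ and $\gamma=0$.

We now turn to earlier work. Zhang (1995), Hengartner (1997) and Roueff and Rydén (2005) obtained logarithmic rates for Poisson mixing distributions of finite smoothness. Miao et al. (2021) obtained the logarithmic minimax rate in Wasserstein distance. Nearly parametric rates are known for the count probabilities (see Han, Martínez León and Qian, 2026), and for a loss that first blurs both the estimator and $F$ (Lim and Han, 2024). Our losses involve no blurring. Magder and Zeger (1996) proposed smooth likelihood estimators built from normal kernels. Kim and Sen (2026) study them for normal observations, and Kim (2026) studies gamma kernels for Poisson observations. We know of no earlier minimax result for lognormal mixtures observed through counts.

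If the waiting time to the first claim were always observed, ours would be a multiplicative deconvolution problem (Belomestny and Goldenshluger, 2020). In deconvolution, nearly parametric rates occur when the target is much smoother than the noise (Lacour, 2006). But a year of counts describes the waiting time only up to one year, so on the logarithmic scale half of the line is missing. The corrections in (1.3) and (1.4) are the cost of extrapolating to it.

Several of our tools are borrowed. Lemma 2 is in the spirit of the continuation method of Carleman (1926). Lemma 3 is a case of the weighted polynomial theory in Saff and Totik (1997), which Batenkov, Demanet and Mhaskar (2019) used to extrapolate entire functions. Lemma 9 uses Hermite expansions and moment matching as in Wu and Yang (2020). Exponent corrections of the same order as in (1.4) occur in the comparison of distances between normal mixtures by Jung and Gao (2026).

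## 2. An Extrapolation Problem

In this section we show that mixtures with close count distributions are themselves close. Here $T$ may be any large real number. Throughout the paper $\lambda_0>0$ is fixed, and constants $C$ may depend on $V$, $\lambda_0$ and the bounds defining $\mathcal B$. All $O$ and $o$ terms refer to $T\to\infty$ and are uniform over the class in question.

Let $\mu$ be a signed or complex measure on $(0,\infty)$ with finite total variation $|\mu|$. We always write $\nu$ for the mixture of the laws of $\beta V$ with respect to $\mu(d\beta)$, and $g$ for the density of $\nu$ on the scale $x=\log\lambda$. We also write

$$q(n)=\int p(n|\lambda)\,d\nu,\qquad M(t)=\int\lambda^{it}d\nu=\kappa(t)\int\beta^{it}d\mu .$$

For a real summable sequence $q$, let $D(s)=\sum_n q(n)(1-s)^n$ and define

$$\|q\|=\sup_{0\le s\le1}|D(s)|+\Big(\int_0^1 sD'(s)^2ds\Big)^{1/2}. \tag{2.1}$$

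For a unit mass at $n\geq1$ the integral equals $n/(4n-2)\le1/2$. Hence $\|q\|\le2\sum|q(n)|$.

Put $\Psi=-\log|\kappa|$. We will use the following condition.

**(K)** The function $\kappa$ is continuously differentiable, has no zeros, and satisfies $|\kappa'(t)/\kappa(t)|\le C(1+|t|)^C$. The function $\Psi$ is nondecreasing on $[0,\infty)$ and regularly varying at infinity, and $\Psi(t)/(t\log t)\to c\in(0,\infty]$.

The lognormal kernel satisfies (K), with $\Psi(t)=\sigma^2t^2/2$. Every finite $c>0$ also occurs: take $\log V$ symmetric and infinitely divisible, with $\Psi(t)=(2c/\pi)\int_0^1(1-\cos tx)x^{-2}\log(1/x)\,dx$.

Assume (K), and let $\omega$ be the largest solution of $\Psi(\omega)=L/2$. For $\operatorname{Re}z>0$ define

$$\ell(t)=\big(L/2-\Psi(t)\big)_+,\quad A=\frac1\pi\int_{\mathbb R}\ell(t)\,dt,\quad h=\sqrt A,\quad W(z)=\frac1\pi\int_{\mathbb R}\frac{\ell(t)}{z-it}\,dt. \tag{2.2}$$

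The real part of $W$ is the Poisson integral of $\ell$. It is a convolution of symmetric unimodal functions, so $\operatorname{Re}W(x+iy)$ is nonincreasing in $|y|$. Also

$$|W(z)|\le A/(|z|-\omega)\qquad\text{for }|z|>\omega. \tag{2.3}$$

From $1/\Gamma(1-z)=\Gamma(1+z)\sin(\pi z)/(\pi z)$ we get

$$|1/\Gamma(1-z)|\le(1+\operatorname{Re}z)^{\operatorname{Re}z}\,e^{\pi|\operatorname{Im}z|}\qquad\text{for }\operatorname{Re}z\ge0. \tag{2.4}$$

**Lemma 1.** Under (K) there are numbers $r=r_T\to\infty$ such that, with $Q=r\log r$, the following hold.

a) $\omega=O(r)$, $r=o(h)$, $\log L=o(h)$ and $h=o(Q)$.

b) $W(r\zeta)/Q\to w(\zeta)$ locally uniformly in $\operatorname{Re}\zeta>0$, where $w(1)>0$, $w'(1)=-1$ and $w''(1)>0$.

c) Put $\Omega_T=(1+w(1))Q$. If $c=\infty$ then $\Omega_T\sim\sqrt{2A\log A}=o(L)$. If $c<\infty$ then $\Omega_T\sim(L/\pi)\arccos e^{-\pi/(2c)}$.

*Proof:* Let $\alpha\ge1$ be the index of $\Psi$. Then $2\ell(\omega s)/L\to(1-|s|^\alpha)_+$ boundedly, so $A\asymp L\omega$.

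Suppose $c=\infty$. Then $\omega\log\omega=o(L)$, which implies $\omega\log L=o(L)$ and $\log A\asymp\log L$. Define $r$ by $r^2\log r=A$. Since $\omega^2/r^2\asymp\omega\log L/L\to0$, we have $W(r\zeta)\sim A/(r\zeta)$ and $w(\zeta)=1/\zeta$. Therefore
$$\Omega_T=2Q\sim\sqrt{2A\log A}\asymp\sqrt{L\omega\log L}=o(L).$$

Suppose $c<\infty$. Then $\alpha=1$ and $\omega\log\omega\sim L/(2c)$. Moreover $2W(\omega s)/L$ converges locally uniformly to

$$u(s)=\frac2\pi\arctan\frac1s-\frac s\pi\log(1+s^{-2}),\qquad\text{with}\quad u'(s)=-\frac1\pi\log(1+s^{-2}).$$

Take $s_*=(e^{\pi/c}-1)^{-1/2}$ and $r=s_*\omega$. Then $Q\sim s_*L/(2c)$ and $w(\zeta)=c\,u(s_*\zeta)/s_*$. This gives b), and $\Omega_T\sim(L/\pi)\arctan(1/s_*)$ gives c).

In both cases $h^2\asymp r^2\log r\asymp L\omega$, and a) follows. □

For the lognormal kernel, $A=2L^{3/2}/(3\pi\sigma)$ and so

$$\Omega_T\sim\sqrt{2/(\pi\sigma)}\;L^{3/4}(\log L)^{1/2}. \tag{2.5}$$

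Let $\Pi$ denote the polygonal path through $-ih$, $r-ih$, $r+ih$ and $ih$.

**Lemma 2.** Assume (K). Let $\mu$ be real with $|\mu|\le2$, and suppose $\|q\|\le\varepsilon$, where $\varepsilon\ge T^{-1/2}$. Then

$$\sup_{\lambda\ge\lambda_0}\big\{|\nu(0,\lambda]|+|g(\log\lambda)|\big\}\le\varepsilon\,e^{(1+o(1))\Omega_T}.$$

*Proof:* The function $D$ in (2.1) is the restriction to $[0,1]$ of $D(s)=\int e^{-s\lambda}d\nu$. The function $\psi(u)=-e^uD'(e^u)$ is integrable on $\mathbb R$, and Fubini's theorem gives

$$\Gamma(1-it)M(t)=\int_{\mathbb R}\psi(u)e^{-itu}du=J(it)+J_0(t).$$

Here $J(z)=\int_0^\infty\psi(u)e^{-zu}du$, and $J_0$ is the integral over $u<0$. By Plancherel's theorem and (2.1), $\int|J_0|^2\le2\pi\varepsilon^2$. Since $|\Gamma(1-it)|\le1$ and $|M|\le2|\kappa|\le2\varepsilon e^{\ell}$, we have

$$|J(it)|\le e^{\ell(t)}\big(2\varepsilon+|J_0(t)|\big).$$

The function $J$ is bounded and analytic in the right half-plane and continuous on its closure. So $\log|J|$ is at most the Poisson integral of its boundary values. The inequalities of Jensen and Cauchy–Schwarz then give

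$$|J(z)|\le\varepsilon\,e^{\operatorname{Re}W(z)}\big(2+(\operatorname{Re}z)^{-1/2}\big). \tag{2.6}$$

Both $g(\log\lambda)$ and $D(\lambda_0/\lambda)-\nu(0,\lambda]$ have the form

$$\frac1{2\pi}\int m(it)\,\Gamma(1-it)M(t)\,dt, \tag{2.7}$$

with the entire functions $m(z)=\lambda^{-z}/\Gamma(1-z)$ and $m(z)=\lambda^{-z}\{1/\Gamma(1-z)-\lambda_0^z\}/z$ respectively. The first case is Fourier inversion. The second follows because the integrable function $\exp(-\lambda_0e^y)-I(y\le0)$ has Fourier transform $\{1-\lambda_0^{it}\Gamma(1-it)\}/(it)$. Since $|D(\lambda_0/\lambda)|\le\varepsilon$, it is enough to bound (2.7). By (2.4), uniformly in $\lambda\ge\lambda_0$, we have $|m|\le e^{O(h)}$ on $[-ih,ih]$ and $|m|\le e^{Q+O(h)}$ on $\Pi$.

For $|t|>h$ the integrand in (2.7) is at most $4|\kappa(t)|$. Since $h/\omega\to\infty$, eventually $\Psi(h)\ge L$, so $|\kappa|\le T^{-1/2}|\kappa|^{1/2}$ there. This range contributes $O(\varepsilon)$.

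On $|t|\le h$ the term $J_0$ contributes at most $\varepsilon e^{O(h)}$. For the term $J$, move the path of integration from $[-ih,ih]$ to $\Pi$. On the horizontal sides $|W|=O(h)$ by (2.3). On the vertical side $\operatorname{Re}W\le W(r)=(w(1)+o(1))Q$. By (2.6) the contribution is at most $\varepsilon\exp\{(1+w(1)+o(1))Q\}$. □

For the class $\mathcal B$ we also need an extremal problem for polynomials. Put $b=4/\sqrt3$.

**Lemma 3.** a) Let $P$ be a polynomial of degree at most $k$ with $|P(x)|\le e^{x^2/4}$ on $[0,b\sqrt k]$. Then $|P(x)|\le3^ke^{x^2/2}$ for all real $x$, and

$$|P(x+z)|\le\exp\{x^2/4+Ck^{3/4}|z|^{1/2}\}\qquad\text{for }x\ge0,\ z\in\mathbb C. \tag{2.8}$$

b) There are real polynomials satisfying the hypothesis of a) for which $\sup_{x\in\mathbb R}|P(x)|e^{-x^2/2}\ge3^ke^{-o(k)}$ as $k\to\infty$.

*Proof:* a) The map $z=-(1-\zeta)^2/(\sqrt3\,\zeta)$ takes $0<|\zeta|<1$ conformally onto $\mathbb C\setminus[0,b]$. Define

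$$U(z)=-\log|\zeta|+\operatorname{Re}\big(\tfrac12-\tfrac23\zeta+\tfrac16\zeta^2\big).$$

Then $U$ is harmonic off $[0,b]$, extends continuously with $U(z)=z^2/4$ on $[0,b]$, and equals $\log|z|+O(1)$ at infinity. The maximum principle gives $|P(\sqrt k\,z)|\le e^{kU(z)}$ for all $z$.

For real $z\notin[0,b]$ put $y=1/\zeta$, so that $|y|>1$. Then

$$U(z)-z^2/2=\log|y|-\tfrac12+\tfrac23y-\tfrac16y^2 .$$

The derivative in $y$ is $-(y-3)(y+1)/(3y)$. So the maximum is $\log3$, attained at $y=3$, where $z=-b/3$. This proves the first bound.

For $z\ge b$, with $y=-e^s$, we find $U(z)-z^2/4=s-\frac23\sinh s-\frac16\sinh2s\le0$. The gradient of $U$ is $O(|z|^{-1/2}+|z-b|^{-1/2})$, so $|U(z)-U(z')|\le C|z-z'|^{1/2}$. These two facts give (2.8).

b) At $\zeta=e^{i\vartheta}$, the derivative of $U$ toward the center of the disc is $\frac23(1+\cos\vartheta)(2-\cos\vartheta)\ge0$. Hence $U$ is subharmonic, and up to a constant it equals $\int\log|z-t|\,d\varpi(t)$ for a probability measure $\varpi$ on $[0,b]$.

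Take polynomials $P_k$ of degree $k$ with zeros in $[0,b]$, whose zero distributions converge weakly to $\varpi$. After normalization, $k^{-1}\log|P_k|\to U$ off $[0,b]$. Since $U$ is continuous, the principle of descent (Saff and Totik, 1997, Theorem I.6.8) gives $k^{-1}\log|P_k|\le U+o(1)$ uniformly on $[0,b]$. Now take $P(x)=e^{-o(k)}P_k(x/\sqrt k)$ and evaluate it at $x=-b\sqrt k/3$. □

Put $k_T=L/\log L$ and $H^2(p_1,p_2)=\sum_n(\sqrt{p_1(n)}-\sqrt{p_2(n)})^2$.

**Lemma 4.** If $F_1,F_2\in\mathcal B$ and $H(p_{F_1},p_{F_2})\le T^{-1/2}$, then $\int|f_1-f_2|\le T^{-1/2}3^{(1+o(1))k_T}$.

*Proof:* Let $\sigma\le\sigma'$ be the parameters of $F_1$ and $F_2$, and let $\Delta$ be the density of $F_1-F_2$ on the logarithmic scale. Choose $X=C\sqrt L$ so that $\int_{|x|>X}|\Delta|\le1/T$.

*Step 1: the right half-line.* Let $(n)_j=n(n-1)\cdots(n-j+1)$, and let $N$ be a claim count. Then
$$E[(N)_j^2\mid\lambda]=\sum_i\binom ji^2i!\,\lambda^{2j-i}\le(\lambda+j)^{2j}.$$
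So under either distribution,

$$E\lambda^j=E(N)_j\le\{E(N)_j^2\}^{1/2}\le a_j:=\exp\{\sigma'^2j^2+Cj\log(j+2)\}.$$

Weighting a lognormal law by $\lambda^j$ changes its mass and its median, but not its $\sigma$. Hence $\nu=\lambda^j(F_1-F_2)/a_j$ is a signed mixture of lognormals with parameter $\sigma_0$, with $|\mu|\le2$. Its count sequence is
$$q(n)=(n+j)_j\,(p_{F_1}-p_{F_2})(n+j)/a_j,$$
and $\sum|q(n)|\le2T^{-1/2}$ by Cauchy–Schwarz.

By (2.5), $\Omega_T=o(k_T)$. Lemma 2 with $\lambda_0=1$ therefore gives $|\Delta(x)|\le T^{-1/2}e^{o(k_T)}a_je^{-jx}$ for $x\ge0$. With $j=\lfloor x/(2\sigma'^2)\rfloor$ this becomes

$$|\Delta(x)|\le T^{-1/2}e^{o(k_T)}e^{-x^2/(4\sigma'^2)}\qquad\text{for }0\le x\le X. \tag{2.9}$$

*Step 2: comparison of $\sigma$ and $\sigma'$.* Put $\eta=(\sigma^{-2}-\sigma'^{-2})/2$ and write

$$Y(z)=e^{z^2/(2\sigma'^2)}\Delta(z)=e^{-\eta z^2}Y_1(z)-Y_2(z).$$

Because $\log\beta$ is bounded, the $Y_i$ are entire, $|Y_i(z)|\le Ce^{C|z|}$, and $Y_i(x)\ge e^{-C|x|}/C$ for real $x$. We claim that $\eta=O(1/k_T)$.

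Suppose $\eta>0$ and put $R=R_0/\eta$. If the constant $R_0$ is large enough, then $R\ge2$ and $e^{-\eta R^2}Y_1(R)\le Y_2(R)/2$. Thus $|Y(R)|\ge e^{-CR}$. Also $|Y|\le e^{CR}$ on $|z|\le3R$, and $|Y|\le T^{-1/3}$ on $[0,1]$ by (2.9).

Apply Hadamard's three circles theorem to $Y(\frac12+\frac14(\zeta+\zeta^{-1}))$ with radii $1$, $\varrho$ and $2\varrho$, where $\zeta=\varrho\in(1,4R)$ corresponds to $z=R$. It gives

$$-CR\le-\frac{\log2}{\log(8R)}\cdot\frac L3+CR .$$

So $R\log R\ge L/C$, which proves the claim.

*Step 3: the whole line.* Fix $\delta\in(0,1)$ and put $k=\lceil(1+\delta)k_T\rceil$. By Step 2, $|Y|\le e^{Ck}$ on $|z|=k$. The Taylor polynomial $P$ of $Y$ of degree $k$ therefore satisfies

$$|Y(x)-P(x)|\le2e^{Ck}(X/k)^k=T^{-(1+\delta)/2+o(1)}\qquad\text{for }|x|\le X .$$

By (2.9), $|P(x)|\le T^{-1/2}e^{o(k)}e^{x^2/(4\sigma'^2)}$ on $[0,b\sigma'\sqrt k]$. Lemma 3a, in the variable $x/\sigma'$, now gives $|\Delta(x)|\le T^{-1/2}3^ke^{o(k)}$ for $|x|\le X$. Integrate, and let $\delta\to0$. □

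## 3. The Mixed Lognormal Estimators

We first bound the sampling error. By summation by parts, the first term of $\|\hat p-p_F\|$ is at most the Kolmogorov distance between the two count distributions. Its mean is at most $\sqrt{\pi/(2T)}$, by the inequality of Massart (1990). The second term has mean square at most $1/(2T)$. Thus $E\|\hat p-p_F\|\le2/\sqrt T$. Changing one observation changes the norm by at most $4/T$. So for every $F$, and $L\ge2$, the bounded differences inequality gives

$$P\big(\|\hat p-p_F\|>L/\sqrt T\big)\le e^{-(L-2)^2/8}. \tag{3.1}$$

Say that a risk distribution $F'$ *fits* if $\|p_{F'}-\hat p\|\le2L/\sqrt T$. We consider three estimators.

When $V$ is known, let $\tilde F_V$ be any member of $\mathcal F_V$ that fits. If there is none, use the law of $V$.

When $\sigma$ is unknown, consider all finite mixtures (1.2) with $\sigma\le L$ that fit. Let $\tilde F$ be one whose $\sigma$ is at least $1-1/L$ times the supremum of these values. If there is none, use a fixed lognormal law. Thus $\tilde F$ smooths as much as the data allow, in the manner of the neighborhood procedures of Donoho (1988).

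For the class $\mathcal B$, let $\bar F$ maximize the likelihood over $\mathcal B$. A maximizer exists by compactness. By Carathéodory's theorem it may be taken to have the form (1.2).

For the first two estimators we use the loss

$$d(F',F)=\min\Big[1,\ \sup_{\lambda\ge\lambda_0}\big\{|F'(\lambda)-F(\lambda)|+\lambda|f'(\lambda)-f(\lambda)|\big\}\Big], \tag{3.2}$$

where $f'$ denotes the density of the competing distribution $F'$.

**Theorem 5.** a) Under (K), $\sup_{F\in\mathcal F_V}E\,d(\tilde F_V,F)\le T^{-1/2}e^{(1+o(1))\Omega_T}$.

b) For each fixed $\sigma>0$, $\sup_{F\in\mathcal F_\sigma}E\,d(\tilde F,F)$ is at most (1.3).

c) If $F$ is any continuous distribution on $(0,\infty)$, then $\sup_{\lambda>0}|\tilde F(\lambda)-F(\lambda)|\to0$ almost surely.

d) $\sup_{F\in\mathcal B}E\int|\bar f-f|$ is at most (1.4).

*Proof:* a) Outside the event in (3.1), $F$ fits. Lemma 2 then applies to $\tilde F_V-F$ with $\varepsilon=3L/\sqrt T$. The exceptional event has probability $o(1/T)$.

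b) Approximate the law of $\beta$ weakly by finitely supported laws. The count probabilities converge in $\ell^1$, by Scheffé's theorem. So outside the event in (3.1), some finite mixture with the true $\sigma$ fits. For fixed $\sigma'<\sigma$ and large $T$, both $\tilde F$ and $F$ then belong to $\mathcal F_{\sigma'}$. Apply Lemma 2 and (2.5), and let $\sigma'\uparrow\sigma$.

c) The mixtures (1.2) are weakly dense, and the bounds (3.1) are summable. So almost surely $\tilde F$ fits for all large $T$, and $\|p_{\tilde F}-p_F\|\to0$. The Laplace transforms therefore converge on $[0,1]$. This gives weak convergence, which is uniform because $F$ is continuous.

d) Choose $K=e^{C\sqrt L}$ so that $P(N>K)\le T^{-2}$ throughout $\mathcal B$. The squared Hellinger distance is at most the Kullback–Leibler divergence, and $\bar F$ minimizes the divergence from $\hat p$. So $H^2(\hat p,p_{\bar F})$ and $H^2(\hat p,p_F)$ are both at most $\sum\hat p\log(\hat p/p_F)$. If no count exceeds $K$, this sum is at most

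$$\sum_{n\le K}\frac{(\hat p(n)-p_F(n))^2}{p_F(n)}+T^{-2},$$

whose mean is at most $(K+2)/T$. Some count exceeds $K$ with probability at most $1/T$. Hence $EH(p_{\bar F},p_F)\le T^{-1/2}e^{O(\sqrt L)}$.

Put $\varepsilon=\max\{H(p_{\bar F},p_F),T^{-1/2}\}$ and apply Lemma 4 with $\varepsilon^{-2}$ in place of $T$. Since $k_T$ is eventually increasing, $\int|\bar f-f|\le C_\delta\,\varepsilon\,3^{(1+\delta)k_T}$ for every $\delta>0$. Now take expectations. □

Part c) shows that $\tilde F$ keeps the uniform consistency of Carriere's estimator when $F$ is not a lognormal mixture. It needs no condition on the moments.

## 4. Indistinguishable Portfolios

We now construct pairs of risk distributions that the counts cannot separate. We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form.

**Lemma 6.** Let $\mu$ be real with total mass zero. Let $G_0$ be a distribution for $\beta$, with count probabilities $p_0$. Suppose that $\theta>0$ satisfies

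$$\theta|\mu|\le1\qquad\text{and}\qquad\min\Big\{\theta\sum|q(n)|,\ \theta^2\sum\frac{q(n)^2}{p_0(n)}\Big\}\le\frac1T. \tag{4.1}$$

Let $F_\pm\in\mathcal F_V$ have mixing distributions $\theta\mu_\pm+(1-\theta|\mu|/2)G_0$, so that $F_+-F_-=\theta\nu$. Then, under one of $F_\pm$ and with probability at least $1/16$, any estimator of a real functional errs by at least half the difference between its two values.

*Proof:* Since $p_{F_+}+p_{F_-}\ge p_0$, (4.1) gives $H^2(p_{F_+},p_{F_-})\le1/T$. The two samples have Hellinger affinity at least $(1-1/(2T))^T\ge1/2$. So the error probabilities of any test sum to at least $1/8$. □

We will also use a standard consequence of Plancherel's theorem. If $M/\kappa$ and its derivative are square integrable, then $M$ arises from a complex measure $\mu$ of total mass $M(0)$, and

$$|\mu|\le C\big(\|M/\kappa\|_2+\|(M/\kappa)'\|_2\big). \tag{4.2}$$

**Lemma 7.** Assume (K). There are $\mu$, $G_0$ and $\theta$ as in Lemma 6 with $\theta|\nu(0,\lambda_0]|\ge T^{-1/2}e^{(1+o(1))\Omega_T}$. The same holds with $g(\log\lambda_0)$ in place of $\nu(0,\lambda_0]$.

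*Proof: Step 1: the measure.* On $[-\omega-1,\omega+1]$ we have $|\kappa'/\kappa|\le L^C$. So $\ell$ is bounded by $L$ and has Lipschitz constant at most $L^C$. We can therefore choose $\delta$, a fixed negative power of $L$, such that

$$\operatorname{Re}W(\delta+it)\le\ell(t)+1\ \text{ for all }t,\qquad\Psi(\omega+\delta)\le L/2+1 .$$

Let $\chi$ be a smooth cutoff that equals $1$ on $[-\omega,\omega]$ and $0$ outside $[-\omega-\delta,\omega+\delta]$, with first two derivatives bounded by $L^C$. Define

$$\Lambda(z)=T^{-1/2}\exp\{W(z+\delta)+i\pi z\},\qquad M(t)=\chi(t)\Lambda(it)/\Gamma(-it).$$

For $\operatorname{Re}z\ge0$ we have $|\Lambda'|+|\Lambda''|\le L^C|\Lambda|$. On the support of $\chi$ we have $|\Lambda(it)/\kappa(t)|\le Ce^{\pi|t|}$. By (4.2), $M$ arises from a complex measure with total mass zero and $|\mu|\le e^{O(h)}$.

*Step 2: the counts.* Let $Y$ be entire, with $|Y|\le y_1$ on $\{\operatorname{Re}z\ge-1,\ |z|\le h+1\}$. We claim that

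$$\Big|\int\chi(t)\Lambda(it)Y(it)e^{-itx}dt\Big|\le\frac{y_1T^{-1/2}e^{O(h)}}{1+x^2}\qquad\text{for }x\ge0. \tag{4.3}$$

To see this, multiply by $1+x^2$ and integrate by parts twice. On $[-\omega,\omega]$ the new integrand is the analytic function $\{\Lambda Y+(\Lambda Y)''\}(z)e^{-zx}$ at $z=it$. Replace this segment by the path that follows the imaginary axis from $-i\omega$ to $-ih$, the right half of the circle $|z|=h$, and the axis from $ih$ to $i\omega$. On this path, and at $z=it$ with $\omega\le|t|\le\omega+\delta$, we have $|\Lambda|\le T^{-1/2}e^{O(h)}$, by (2.3) and the choice of $\delta$. Also $|e^{-zx}|\le1$, and Cauchy's estimates bound $Y'$ and $Y''$. This proves (4.3).

For $n\ge1$, Fourier inversion gives

$$q(n)=\frac1{2\pi}\int M(t)\frac{\Gamma(n-it)}{n!}\,dt=\frac1{2\pi}\int\chi(t)\Lambda(it)B_n(it)\,dt,\qquad B_n(z)=\prod_{j=1}^n\Big(1-\frac{1+z}j\Big).$$

Put $n_0=\lceil h\rceil+2$, and let $\operatorname{Re}z\ge-1$ and $|z|\le h+1$. For $n\le n_0$ we have $|B_n(z)|\le4^{n_0}$. For $n>n_0$, the inequality $\log|1-v|\le-\operatorname{Re}v+|v|^2/2$ gives
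$$|B_n(z)|\le e^{O(h)}(n_0/n)^{1+\operatorname{Re}z}.$$
Apply (4.3) with $x=\max\{0,\log(n/n_0)\}$ and $Y(z)=B_n(z)e^{zx}$. We obtain

$$|q(n)|\le\frac{T^{-1/2}e^{O(h)}}{n\log^2(n+1)}\qquad\text{for }n\ge1.$$

Since $\sum q(n)=0$, also $|q(0)|\le T^{-1/2}e^{O(h)}$.

Let $\log\beta$ be standard Cauchy under $G_0$. Then $\log\lambda$ has density at least $1/\{C(1+x^2)\}$, so $p_0(n)\ge1/\{Cn\log^2(n+1)\}$ for $n\ge1$. Hence $|q(n)|\le T^{-1/2}e^{O(h)}p_0(n)$ for all $n$. The real and imaginary parts of $\mu$ therefore satisfy (4.1) with $\theta=e^{-Ch}$. As $h=o(Q)$, it remains to show that each functional of the complex measure $\nu$ has modulus $T^{-1/2}e^{(1+o(1))\Omega_T}$.

*Step 3: the separation.* The two functionals are the cases $j=0$ and $j=1$ of

$$\frac1{2\pi}\int\chi(t)\Lambda(it)\frac{\lambda_0^{-it}(-it)^j}{\Gamma(1-it)}\,dt. \tag{4.4}$$

For $j=1$ this is Fourier inversion. For $j=0$, both sides have the same derivative in $\log\lambda_0$ and tend to zero as $\lambda_0\to0$.

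Up to an error $T^{-1/2}e^{O(h)}$, we may replace $\chi$ by the indicator of $[-h,h]$ and then move the path to $\Pi$. On $\Pi$ the integrand is at most $T^{-1/2}\exp\{\operatorname{Re}W(z+\delta)+Q+O(h)\}$. Fix a small $y_0>0$. Since $w''(1)>0$, we have $\operatorname{Re}w(1+iy_0)<w(1)$. By (2.3) and the monotonicity of $\operatorname{Re}W$, the part of $\Pi$ outside the segment $[r-iy_0r,\ r+iy_0r]$ contributes at most $T^{-1/2}e^{\Omega_T-c_1Q}$, for some $c_1>0$.

On that segment use $e^{i\pi z}/\Gamma(1-z)=\Gamma(z)(e^{2\pi iz}-1)/(2\pi i)$. Its contribution is a nonzero constant times $T^{-1/2}\{I(2\pi)-I(0)\}$, where

$$I(\tau)=\int_{r-iy_0r}^{r+iy_0r}e^{S(z)+i\tau z}dz,\qquad S(z)=W(z+\delta)+\log\Gamma(z)+j\log z-z\log\lambda_0 .$$

By Lemma 1 and Stirling's formula, $\{S(r\zeta)+i\tau r\zeta\}/Q\to w(\zeta)+\zeta$, uniformly for $\zeta$ near $1$ and $0\le\tau\le2\pi$. The limit has a nondegenerate critical point at $\zeta=1$. By Hurwitz's theorem, $S'(z)=-i\tau$ has a unique root $z_\tau$ near $r$, and

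$$z_\tau=(1+o(1))r,\qquad S''(z_\tau)=(w''(1)+o(1))Q/r^2 .$$

Put $S^*(\tau)=S(z_\tau)+i\tau z_\tau=(1+o(1))\Omega_T$. Translate the segment so that its center is $z_\tau$. The end points move by $o(r)$, and near them the integrand is exponentially smaller than $e^{S^*(\tau)}$. At $z=z_\tau+iry$ the exponent is $S^*(\tau)-\frac12Qy^2\{w''(1)+O(y)+o(1)\}$. Dominated convergence gives

$$I(\tau)=(1+o(1))\,ir\sqrt{\frac{2\pi}{Qw''(1)}}\;e^{S^*(\tau)} .$$

Finally, the two terms cannot cancel. The root $z_0$ is real by symmetry, so $dS^*/d\tau=iz_\tau$ has real part zero at $\tau=0$. Moreover $d^2S^*/d\tau^2=1/S''(z_\tau)$, whose real part tends to $+\infty$ uniformly in $\tau$, because $r^2/Q=r/\log r$. Thus $I(0)=o(I(2\pi))$, and (4.4) has modulus $T^{-1/2}e^{(1+o(1))\Omega_T}$. □

**Lemma 8.** Suppose that $E|\log V|<\infty$, that $\kappa$ has no zeros, and that $\Psi(t)=o(t\log t)$. Then there are $\mu$ and $\theta$ as in Lemma 6, for any $G_0$, with $\theta|\nu(0,\lambda_0]|\ge T^{-o(1)}$.

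*Proof:* Put $m=\lceil4k_T\rceil$ and $v=(\log m)/m$. Let $\phi_v$ be the $N(0,v)$ density, and let $\partial$ denote differentiation. The function $Y=\prod_{j=1}^{m-1}(\partial+j)\phi_v$ is $\phi_v$ times a polynomial of degree $m-1$ with leading coefficient $\pm v^{1-m}$. By Chebyshev's lower bound for monic polynomials, some $y\in[0,1]$ has

$$|Y(y)|\ge(4v)^{1-m}\phi_v(1)=m^{m(1-o(1))}.$$

Put $x_1=\log\lambda_0-y$ and $g(x)=Y'(x-x_1)$. Then $\nu(0,\lambda_0]=Y(y)$ and

$$M(t)=e^{itx_1-vt^2/2}\prod_{j=0}^{m-1}(j-it).$$

Since $\kappa'$ is bounded, $M/\kappa$ and its derivative are at most $Cm^m\exp\{2|t|+2\Psi(t)-vt^2/2\}$. Fix $\delta\in(0,1/4)$. For large $m$, the quantity $2|t|+2\Psi(t)$ is at most $\delta m\log m$ when $|t|\le m$, and at most $\delta vt^2$ when $|t|>m$. So (4.2) gives a real measure with total mass zero and $|\mu|\le m^{m(1+o(1))}$.

Now integrate by parts, using the identity

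$$\prod_{j=0}^{m-1}(\partial_x-j)=\lambda^m\partial_\lambda^m,\qquad\lambda=e^x, \tag{4.5}$$

and the bound $\sum_n|\partial_\lambda^mp(n|\lambda)|\le2^m$. We get
$$\sum|q(n)|\le2^me^{mx_1+vm^2/2}=m^{m(1/2+o(1))}.$$
Take $\theta=1/\max\{|\mu|,m^m\}$. Since $m\log m\sim4L$, we have $\theta\sum|q(n)|\le T^{-2+o(1)}$ and $\theta|Y(y)|\ge T^{-o(1)}$. □

**Lemma 9.** Let $V$ be lognormal with a fixed $\sigma$, and fix $\delta\in(0,1)$. There are $\mu$ and $G_0$ supported in $[\beta_-,\beta_+]$, and $\theta$ as in Lemma 6, such that
$$\theta\sup_\lambda|\nu(0,\lambda]|\ge T^{-1/2}3^{(1-\delta-o(1))k_T}.$$

*Proof:* Let $x_1$ be the midpoint of $[\log\beta_-,\log\beta_+]$ and let $a\sigma$ be its half-length. We work in the variable $\xi$ defined by $\lambda=e^{x_1+\sigma\xi}$. Let $G_0$ be the unit mass at $e^{x_1}$, under which $\xi$ has the standard normal density $\phi$. Put $k=\lfloor(1-\delta)k_T\rfloor$ and $m=\lceil k^{3/4}\rceil$. Take $P$ from Lemma 3b, and define

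$$g_1=\prod_{j=0}^{m-1}(\partial+\sigma j)(P\phi).$$

We first study $g_1$, and then approximate it by a mixture.

*Step 1: the separation.* A rapidly decreasing function $u$ satisfies $\|u'+su\|_\infty\ge s\|u\|_\infty$ for $s>0$. Hence

$$\sup_\xi\Big|\int_{-\infty}^\xi g_1\Big|\ge\sigma^{m-1}(m-1)!\,\|P\phi\|_\infty\ge3^ke^{-o(k)}. \tag{4.6}$$

*Step 2: the counts.* Apply a product of at most $m$ operators $\pm\partial+\sigma j$, with $0\le j<m$, to an entire function. By Cauchy's estimates, the result at any point is at most $(Cm)^m=e^{o(k)}$ times the maximum of the function on the unit disc about that point. In particular,

$$|g_1(\xi)|\le e^{o(k)+|\xi|}\phi(\xi)\max_{|z|\le1}|P(\xi+z)| .$$

By (2.8) the maximum is at most $e^{\xi^2/4+o(k)}$ for $\xi\ge0$. For all real $\xi$ it is at most $\exp\{Ck^{3/4}(1+|\xi|)^{1/2}\}$, which is below $e^{\xi^2/8}$ once $|\xi|$ exceeds a large multiple of $\sqrt k$. Therefore

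$$\int_0^\infty g_1^2/\phi\le e^{o(k)},\qquad\int_{\mathbb R}g_1^2/\phi\le e^{O(k)}. \tag{4.7}$$

Split $\int p(n|\lambda)g_1(\xi)\,d\xi$ into $q_+(n)+q_-(n)$ according to the sign of $\xi$. By Cauchy–Schwarz and (4.7), $\sum q_+^2/p_0\le e^{o(k)}$.

For $q_-$, integrate by parts $m$ times and use (4.5). On bounded sets of complex $\lambda$ we have $|p(n|\lambda)|\le C^{n+1}/n!$. So the boundary terms at $\xi=0$ total at most $e^{o(k)}C^n/n!$. By (2.8), the remaining integral is at most

$$e^{o(k)}\frac{C^n}{n!}\sup_{\xi\le0}\exp\{\sigma m\xi+Ck^{3/4}|\xi|^{1/2}\}=e^{o(k)}\frac{C^n}{n!}.$$

Since $p_0(n)\ge1/(C\,n!)$, we conclude that

$$\sum(q_++q_-)^2/p_0\le e^{o(k)}. \tag{4.8}$$

*Step 3: the measure.* Expand the polynomial $g_1/\phi$ in Hermite polynomials as $\sum_jc_jHe_j/j!$. Then $c_0=0$, and $c_j=0$ for $j>k+m$. By (4.7), $|c_j|\le\sqrt{j!}\,e^{O(k)}$.

Let $\mu$ be the signed measure on $[-a,a]$ whose density is a polynomial of degree at most $3k$ and whose moments are $c_0,\dots,c_{3k}$. We identify $y\in[-a,a]$ with $\beta=e^{x_1+\sigma y}$. The orthonormal Legendre polynomials on $[-a,a]$ of degree at most $3k$ have coefficients bounded by $e^{O(k)}$. Expanding the density in them gives

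$$|\mu|\le k^{k(1/2+o(1))}=T^{(1-\delta)/2+o(1)}.$$

Since $\phi(\xi-y)=\phi(\xi)\sum_jHe_j(\xi)y^j/j!$, we have

$$\int\frac{(\phi*\mu-g_1)^2}\phi\le|\mu|^2\sum_{j>3k}\frac{a^{2j}}{j!}\to0 .$$

By Cauchy–Schwarz, (4.6) and (4.8) remain true with $\phi*\mu$ in place of $g_1$. So (4.1) holds with $\theta=T^{-1/2}e^{-o(k)}$, and the lemma follows. □

## 5. Asymptotic Results

We now combine the upper and lower bounds. Let $R_T$ denote any one of three minimax risks over $\mathcal F_V$: the risk for $F(\lambda_0)$, the risk for $f(\lambda_0)$, or the risk under the loss (3.2). In the first two cases the loss is the absolute error, truncated at one.

**Theorem 10.** Fix $\lambda_0>0$.

a) If (K) holds with $c=\infty$, then

$$R_T=T^{-1/2}\exp\big\{(1+o(1))\sqrt{2A\log A}\big\}=T^{-1/2+o(1)},\qquad A=\frac1{2\pi}\int_{\mathbb R}\log_+\big(T|\kappa(t)|^2\big)\,dt .$$

b) For $\mathcal F_\sigma$ with any fixed $\sigma>0$, $R_T$ is given by (1.3). The estimator $\tilde F$, which uses neither $\sigma$ nor $\lambda_0$, attains this rate.

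c) If (K) holds with $c<\infty$, then $R_T=T^{-\gamma+o(1)}$ with $\gamma$ as in (1.5).

d) If $E|\log V|<\infty$, $\kappa$ has no zeros and $c=0$, then the minimax risk for $F(\lambda_0)$ is $T^{-o(1)}$. This applies to every gamma and every inverse-Gaussian kernel.

*Proof:* For a), b) and c), the upper bounds are in Theorem 5 and the lower bounds follow from Lemmas 6 and 7. The value of $\Omega_T$ is given by Lemma 1c and (2.5).

Part d) follows from Lemmas 6 and 8. The scale of $V$ does not affect $\mathcal F_V$. A gamma kernel with shape $a$ has $\kappa(t)=\Gamma(a+it)/\Gamma(a)$. An inverse-Gaussian kernel with mean one and shape $a$ has $\kappa(t)=K_{1/2-it}(a)/K_{1/2}(a)$, where $K_s$ is the modified Bessel function. The zeros of $K_s(a)$ in $s$ are purely imaginary (Pólya, 1926), and its series gives $K_s(a)\sim\frac12\Gamma(s)(a/2)^{-s}$ along $\operatorname{Re}s=1/2$. In both cases $\kappa$ has no zeros and $\Psi(t)\sim\pi t/2$. □

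**Theorem 11.** The two minimax risks

$$\inf_{\hat F}\sup_{F\in\mathcal B}E\sup_{\lambda>0}|\hat F(\lambda)-F(\lambda)|\qquad\text{and}\qquad\inf_{\hat f}\sup_{F\in\mathcal B}E\int_0^\infty|\hat f(\lambda)-f(\lambda)|\,d\lambda$$

are both $T^{-1/2}\,3^{(1+o(1))\log T/\log\log T}$. This holds whether $\sigma$ is known ($\sigma_0=\sigma_1$) or not. The maximum likelihood estimator $\bar F$ attains the rate.

*Proof:* The upper bounds follow from Theorem 5d. For the lower bounds, apply Lemmas 6 and 9 to the functional $F(\lambda)$, at a point where the supremum in Lemma 9 is attained, and let $\delta\to0$. An estimator $\hat f$ estimates this functional by $\int_0^\lambda\hat f$, with error at most $\int|\hat f-f|$. □

Theorem 11 applies directly to experience rating. Consider a new policy observed for any number of years. The joint laws of $\lambda$ and its claim history under $\bar F$ and under $F$ are at $L^1$ distance $\int|\bar f-f|$. The two posterior densities of $\lambda$ are therefore at most twice that far apart, on average over the history. So over $\mathcal B$, one year of data gives the posterior and the law of the claim history at the rate (1.4), for all horizons at once. By comparison, in the related unseen species problem, with no assumption on the frequencies, extrapolation to $t>2$ times the observed period has error $T^{-1/t}$ up to logarithms (Polyanskiy and Wu, 2019).

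The minimax rates are unchanged if the policies have known exposures in a fixed compact interval of $(0,\infty)$. Thinning places that experiment between two experiments with constant exposure. A constant exposure only rescales $\lambda$, and our rates do not depend on $\lambda_0$, $\beta_-$ or $\beta_+$.

Two limitations should be noted. First, the restriction $\lambda\ge\lambda_0$ cannot be dropped over $\mathcal F_\sigma$. Lognormal laws with medians $T^{-2}$ and $T^{-3}$ both produce no claims with probability tending to one, yet their uniform distance tends to one. Second, the corrections to $T^{-1/2}$ fade slowly. Carriere's motor example has $T=421{,}240$ and $\sigma=.45$. Dropping the $o(1)$ terms there gives about $.4$ in (1.4) and a value above one in (1.3). The theorems identify the asymptotic difficulty of the problem, and they are not error bounds for a portfolio of that size.
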